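\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algoruled,lined,noend]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\coarse}{\mathrm{coarse}}
\newcommand{\fine}{\mathrm{fine}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tour}{\textnormal{\textsc{Tour}}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}

\title{The Exact Cost of Real-Time Learning in Auctions}
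\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who learns a monopoly price from a fast stream of bids needs a \emph{real-time} algorithm, which keeps $\cO(1)$ words of memory and performs $\cO(1)$ operations per bid. Croissant, Abeille and Calauz\`enes gave one with error $\tilde\cO(t^{-1/2})$ for smooth distributions with strongly increasing hazard rate, and asked whether real-time learning can be statistically optimal. We give a real-time algorithm whose revenue gap is $\cO(t^{-1/2}\log t)$ for \emph{every} distribution of bounded bids, and prove that the logarithm is necessary. More generally, the minimax gap with $\Theta(w)$ words is $\Theta\big(t^{-1/2}(1+\log t/\sqrt w)\big)$, and constant update time always suffices. Without any tuning, the same algorithm reaches the optimal rate $t^{-2/3}$ when the hazard rate is monotone.
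\end{abstract}

\section*{Introduction}

The revenue-maximising way to sell an item to one buyer is to post his \emph{monopoly price} \citep{myerson}. This price is also the optimal personalised reserve in a lazy second-price auction \citep{paesleme}. It depends on a distribution which the seller must learn from past bids. In advertising markets these arrive in such numbers that the cost of processing one bid matters as much as the speed of learning.

\paragraph{Real-time learning.} \citet{cac} required that neither the memory nor the update time grow with the number $t$ of bids. Their algorithm, \textsc{V-Conv-OGA}, is a gradient ascent on a smoothed revenue. Their main result (Thm.~2 and Cor.~1 there) bounds its mean squared distance to the monopoly price by $\tilde\cO(t^{-1/2})$. It assumes a $\mathcal C^2$ distribution function, a strongly increasing hazard rate, and a known set which contains the optimum and on which the revenue has a known lower bound. Atoms are thus excluded, as are revenue curves with several local maxima.

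\paragraph{Optimal vs.\ real-time.} The same authors asked whether a real-time algorithm can converge as fast as an unconstrained one, and conjectured that in general it cannot. We answer this question for two classes. Over all distributions the constraint has a cost, which is exactly a factor $\log t$. Over distributions with a monotone hazard rate it has no cost in the rate. One algorithm is optimal in both cases.

\paragraph{Structure of the paper.} Sec.~\ref{sec:setting} fixes the model, and Sec.~\ref{sec:related} presents earlier work and the obstacles. Sec.~\ref{sec:tour} shows how to read a whole revenue curve with $\cO(1)$ words. Sec.~\ref{sec:conv} builds the learning algorithm and gives its rates, and Sec.~\ref{sec:lower} gives the matching lower bound. The appendices contain complete proofs.

\section{Setting}\label{sec:setting}

Bids $b_1,b_2,\dots$ are i.i.d.\ from an unknown distribution $F$ on $[0,1]$. After observing $b_t$, the seller announces a price $r_t$. With $\bar F(r)=\PP(b\ge r)$, the instantaneous and monopoly revenues are
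\[
p(r,b)=r\ind_{r\le b},\qquad \Pi(r)=\EE\,p(r,b)=r\bar F(r).
\]
Being upper semi-continuous, $\Pi$ attains its maximum $\Pi^*$ at some $r^*$. We evaluate a price by its \emph{revenue gap} $\gap(r)=\Pi^*-\Pi(r)$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\cO(\cdot)$ hides only such constants in our proofs.

\paragraph{Computational model.} At time $t$ a \emph{word} has $\cO(\log(t+1))$ bits. An \emph{operation} is an addition, subtraction, multiplication, integer division or comparison of words, a memory access, or the draw of a random word. Our algorithm reads only the leading $\cO(\log(t+1))$ bits of a bid.

\paragraph{Bid distributions.} Unless stated otherwise, $F$ is arbitrary. We say that $F$ has a \emph{monotone hazard rate} (MHR) if $\bar F$ is log-concave on $[0,1]$ and $\Pi^*>0$. This is implied by the assumptions of \citet[Thm.~2]{cac}, after rescaling the bids.

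\section{Related work, challenges and contributions}\label{sec:related}

\subsection{Related Work}

Empirical revenue maximisation (ERM) on a grid of $\sqrt t$ prices has gap $\cO(t^{-1/2})$ for every $F$, by the DKW inequality. For MHR distributions, \citet{hmr} show that a $(1-\varepsilon)$-approximation needs $\Omega(\varepsilon^{-3/2})$ samples and that ERM needs $\cO(\varepsilon^{-3/2}\log\frac1\varepsilon)$. The unconstrained benchmark on that class is therefore $t^{-2/3}$. In particular, the rate $1/t$ which \citet{cac} quote for ERM cannot hold uniformly over it.

The closest work on the statistical side is that of \citet{dls}. They estimate increments along a binary tree of prices, and reach both exponents $1/2$ and $2/3$, up to logarithms, with one interval query per buyer. We use the same two principles: an increment between nearby good prices has a small variance, as in \citet{hmr}, and each level of the tree has the same total cost. Their algorithms keep estimates for the whole tree, and memory is not their concern.

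With little memory, one can scan a grid while retaining only the best price so far \citep{aw}, or traverse a partition depth-first, as \citet{zh} do for Lipschitz bandits with $\cO(\log t)$ bits. Such methods evaluate each price separately, which gives a worst-case gap of order $t^{-1/3}$, up to logarithms. \citet{lt} test a stream against a \emph{known} distribution in Kolmogorov distance, with optimal sample size and $\cO(\log^4\frac1\varepsilon)$ space.

Our lower bound uses an idea of \citet{bgw}: a counter must hold information about its past at every time scale. \citet[Lem.~B.3]{wwd} prove that a state with $K$ values retains Fisher information of trace $\cO(n(d+\log K)/\log n)$ about the mean of $n$ Gaussian samples in dimension $d$. Our dimension is polynomial in $n$, so we prove a dimension-free analogue for bounded scores. Its basic step is in the spirit of \citet{bho}.

\subsection{Challenges}

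Let $\varepsilon$ be the target accuracy and $L\approx\log(1/\varepsilon)$ the depth of the tree. We aim for $\cO(L^2/\varepsilon^2)$ bids and $\cO(L)$ bits.

\paragraph{Backtracking.} A depth-first traversal normally stores an estimate for each ancestor, which takes $L$ words. We can only afford $\cO(1)$ \emph{bits} per ancestor. Simply re-estimating on the way up lets the errors accumulate over the whole tree.

\paragraph{False alarms.} With $L^2/\varepsilon^2$ bids, each fixed price can be estimated within $\varepsilon$, but only with constant probability. A constant fraction of the prices may thus look better than the optimum. A union bound would cost another factor $L$.

\paragraph{Lower bound.} A single word can hold a bid to polynomial precision. The obstruction therefore cannot come from the information lost on each bid separately.

\subsection{Contributions}

\paragraph{Reading the revenue curve.} We give a traversal which stores $\cO(1)$ bits per ancestor on average, yet has the same order of error as if it stored full estimates (Prop.~\ref{prop:tour}).

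\paragraph{Real-time learning without shape assumptions.} We remove false alarms at a constant-factor cost (Prop.~\ref{prop:search}). The resulting algorithm, \Sweep, needs no knowledge of $F$. It achieves the rates of Table~\ref{tab} simultaneously (Thm.~\ref{thm:upper}).

\paragraph{The exact cost of memory.} We prove a matching lower bound, valid even with unlimited computation (Thm.~\ref{thm:lower}). In particular, $\Theta(\log^3t)$ bits are necessary and sufficient for the rate $t^{-1/2}$.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
 & Distributions & Update & Words & Revenue gap\\ \hline
ERM on a grid & all & $\cO(\sqrt t)$ & $\cO(\sqrt t)$ & $\cO(t^{-1/2})$\\
Scan of a grid & all & $\cO(1)$ & $\cO(1)$ & $\tilde\cO(t^{-1/3})$\\
\textsc{V-Conv-OGA} & smooth, strongly MHR & $\cO(1)$ & $\cO(1)$ & $\tilde\cO(t^{-1/2})$\\ \hline
\Sweep & MHR & $\cO(1)$ & $\cO(1)$ & $\cO(t^{-2/3}/\Pi^*)$\\
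\Sweep & all & $\cO(1)$ & $\cO(1)$ & $\Theta(t^{-1/2}\log t)$\\
\Sweep & all & $\cO(1)$ & $\cO(w)$ & $\Theta(t^{-1/2}(1+\log t/\sqrt w))$
\end{tabular}
\caption{Resources and worst-case gaps. The last two rows are optimal for their memory.}\label{tab}
\end{table}

\section{Reading the Revenue Curve in Constant Memory}\label{sec:tour}

Let $L$ be a sufficiently large power of $4$, and $\varepsilon\in[2^{-L},1]$ a power of $2$. A \emph{node} is a dyadic interval $J=[a_J,a_J+|J|)\subseteq[0,1)$ with $|J|\ge\varepsilon$. Its \emph{height} is $\log_2(|J|/\varepsilon)\le L$. A node of height $0$ is a \emph{leaf}, which we identify with its left endpoint. The children of any other node are its two halves. We write $\Delta(x,y)=\Pi(y)-\Pi(x)$.

\subsection{Properties of revenue increments}

Fix two units $\sigma\le\gamma\le\varepsilon/16$, both powers of $2$. For a node $P$ and a leaf $y\in P$, we measure $\Delta(a_P,y)$ by averaging $p(y,b)-p(a_P,b)$ over fresh bids, in one of two ways.
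\begin{itemize}
\item $\coarse(P,y)$ uses $2^{10}L|P|/\gamma^2$ bids and rounds to the nearest point of $\gamma\ZZ$.
\item $\fine(P,y)$ uses $|P|/\sigma^2$ bids and rounds at random, without bias, to an adjacent point of $\sigma\ZZ$.
\end{itemize}
When $\Delta(a_P,y)\ge-4|P|$, a coarse measurement is called \emph{correct} if it is within $\gamma$ of $\Delta(a_P,y)$. Otherwise it is called correct if it is smaller than $-|P|$.

\begin{proposition}\label{prop:incr}
For every $F$ and all $x\le y$ in $[0,1]$,
\[
\Delta(x,y)\le y-x,\qquad \EE\big(p(y,b)-p(x,b)\big)^2\le2(y-x)+|\Delta(x,y)|.
\]
Moreover, a coarse measurement is correct with probability at least $1-2^{-10L}$.
\end{proposition}
\begin{proof}See App.~\ref{app:incr}.\end{proof}

We analyse \emph{idealised} runs, in which each incorrect coarse measurement is replaced by a point of $\gamma\ZZ$ nearest to the true increment. A real run coincides with the idealised one until its first incorrect measurement.

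\subsection{A Method Based on Residues}

Alg.~\ref{alg:tour} walks through the tree with two estimates of the revenue at the left endpoint of the current node: a fine one $v\in\sigma\ZZ$ and a coarse one $u\in\gamma\ZZ$. Of the ancestors' estimates it keeps only residues, and it recovers the rest by measuring again. This is modulo quantisation with side information \citep{wz,zse}.

With constant moduli, the recovery of $v$ fails at a constant fraction of the nodes. We repair these failures with larger moduli at sparser heights. Let $\nu(k)$ be the exponent of the largest power of $2$ dividing $k$, and let $q_i=9^{i+3}$. The modulus at height $k$ is $q_{\nu(k)}$. As $\sum_{k\le L}\nu(k)\le L$, all the residues along a path take $\cO(L)$ bits. Each stack is stored as one mixed-radix integer.

\begin{algorithm}[ht]
\If{$P$ has height $k\ge1$}{
 push $u/\gamma\bmod 11$ on stack $\mathsf U$, and $v/\sigma\bmod q_{\nu(k)}$ on stack $\mathsf V$\;
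 \For{$J$ the left child, then the right child of $P$}{
  $d\leftarrow\coarse(P,a_J)$\;
  \If{$d\ge-|P|$}{
   $v\leftarrow v+\fine(P,a_J)$\;
   $u\leftarrow$ a point of $\gamma\ZZ\cap[u+d-3\gamma,u+d+3\gamma]$ nearest to $v$\;
   $\Tour(J)$\;
   $v\leftarrow v-\fine(P,a_J)$\;
   $u\leftarrow$ the point of $\gamma\ZZ$ with the top residue of $\mathsf U$ nearest to $u-\coarse(P,a_J)$\;
  }
 }
 $v\leftarrow$ the point of $\sigma\ZZ$ with the top residue of $\mathsf V$ nearest to $v$\;
 pop $\mathsf U$ and $\mathsf V$\;
}
\emph{leave} $P$\;
\caption{$\Tour(P)$. Every measurement uses fresh bids.}\label{alg:tour}
\end{algorithm}

Start $\Tour(I)$ from $u=v=u_I\in\gamma\ZZ$, and set $\Phi(x)=u_I+\Delta(a_I,x)$. The \emph{label} $u_J$ of a visited node $J$ is the value of $u$ when $J$ is entered. We call $J$ \emph{good} if $|u_K-\Phi(a_K)|\le\gamma$ for all nodes $K$ with $J\subseteq K\subseteq I$, and \emph{bad} otherwise. The root $I$ is always good.

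\begin{proposition}\label{prop:tour}
There are absolute constants $C_1,C_2$ such that an idealised run of $\Tour(I)$ has the following properties.
\begin{enumerate}
\item[(i)] Every leaf maximising $\Pi$ among the leaves of $I$ is visited. If a child $J$ of $P$ is visited, then $\Delta(a_P,a_J)\ge-2|P|$.
\item[(ii)] When $J$ is left, $u=u_J$. The label of its parent $P\subseteq I$ can be recovered exactly from $u_J$, the stored residue, and one fresh $\coarse(P,a_J)$.
\item[(iii)] Each leaf of $I$ lies in a bad node with probability at most $C_1L\sigma^2/\gamma^2$.
\item[(iv)] With probability at least $1-2^{-4L}$, we have $|v-u|\le C_2L^3\gamma$ whenever a node is left.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
Going down an edge and back adds to $v$ the difference of two i.i.d.\ measurements, which is symmetric. Rounding is an odd map, so the error left by the tour of a subtree is also symmetric. The nested moduli keep its variance at $\cO(\sigma^2)$ at all heights. The error along a path is then a centred random walk of at most $L$ steps. The full proof is in App.~\ref{app:tour}.
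\end{proof}

\section{Convergence with an Arbitrary Stationary Bidder}\label{sec:conv}

\subsection{General Search Result}

We first look for a price whose value $\Phi$ exceeds a threshold $\theta_0$. The search is recursive, and a call of \emph{tier} $m\ge0$ uses
\[
\gamma_m=2^{-m-4}\varepsilon,\qquad \rho_m=2^{-m-2},\qquad \sigma_m=c_1\rho_m\gamma_m/\sqrt L,\qquad \theta_{m+1}=\theta_m+7\gamma_m.
\]
Here $c_1\le1$ is a power of $2$ with $C_1c_1^2\le1$, so that the probability in Prop.~\ref{prop:tour}(iii) is at most $\rho_m$.

The \emph{score} of a leaf $y$ at a node $K\ni y$ is $s_K(y)=u_K+\coarse(K,y)$, measured afresh at each use. Labels of ancestors are recovered one after the other by Prop.~\ref{prop:tour}(ii). This is done on copies of $u$ and $\mathsf U$, so the tour is not disturbed.

In Alg.~\ref{alg:search}, a candidate climbs the tree as long as its score stays high. It is then checked at the root, with a probability proportional to the length of the node reached. If the call does not return, the rest of that node is handed to the next tier, which is more precise and more demanding.

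\begin{algorithm}[ht]
$v\leftarrow u$, and no node is pending\;
\ForEach{node $X$, at the time it is left by $\Tour(I)$ run with units $\gamma_m,\sigma_m$}{
 $y\leftarrow$ none\;
 \uIf{$X$ is pending}{
  unmark $X$, save $v$, set $y\leftarrow\Search_{m+1}(X)$, restore $v$\;
 }
 \ElseIf{$X$ is a leaf and no node is pending}{$y\leftarrow a_X$\;}
 \If{$y\ne$ none and $s_X(y)\ge\theta_m+4\gamma_m$}{
  $P\leftarrow X$\;
  \While{$P\ne I$ and $s_{\mathrm{parent}(P)}(y)\ge\theta_m+4\gamma_m$}{$P\leftarrow\mathrm{parent}(P)$\;}
  toss a coin with probability of heads $\min\{1,|P|/(\rho_m|I|)\}$\;
  \If{heads and $s_I(y)\ge\theta_m+\gamma_m$}{set $u\leftarrow u_I$, pop the residues of this call, and \Return $y$\;}
  \If{$X$ does not contain the last leaf of $P$}{mark as pending the smallest node containing $X$ and that leaf\;}
 }
}
\Return none\;
\caption{$\Search_m(I)$}\label{alg:search}
\end{algorithm}

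A \emph{capped search} of a node $B$ runs $\Search_0(B)$ from $u=0$. It gives up, returning none, in three cases: a call of tier $4\sqrt L$ is about to start; a call of tier $m$ must save $v$ while $|v-u|>C_2L^3\gamma_m$; or the measurements are about to use more than $C_3|B|L^2/\varepsilon^2$ bids in total. Here $C_3$ is a large absolute constant.

\begin{proposition}\label{prop:search}
Let $\theta_0$ have $\cO(L)$ bits. A capped search of $B$ always uses $\cO(L)$ bits, and $\cO(L)$ operations between consecutive measurements. In an idealised run:
\begin{itemize}
\item any returned price $y$ satisfies $\Delta(a_B,y)\ge\theta_0$;
\item if some leaf $x\in B$ has $\Delta(a_B,x)\ge\theta_0+\varepsilon$, a price is returned with probability at least $1/4$.
\end{itemize}
\end{proposition}
\begin{proof}[Proof sketch]
A climb which ends at a good node carries a true improvement, so few such climbs occur before a coin ends the call. Bad nodes cover a fraction at most $\rho_m$ of $I$ on average. The length handed to the next tier is thus at most $3\rho_m|I|$ in expectation, and the costs of the tiers are summable. See App.~\ref{app:search}.
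\end{proof}

\subsection{Finite-time Convergence Rates}

\Sweep\ has one parameter, the memory budget $w\ge1$. It runs Alg.~\ref{alg:sweep} for $n=n_0,64n_0,64^2n_0,\dots$, where $n_0$ is a large fixed power of $64$. The price $r_t$ is the output of the last completed epoch, or $0$ if there is none. In an epoch, $L$ is the smallest power of $4$ with $L\ge\log_2n$, and $W$ is the largest power of $4$ with $W\le\min\{w,L^2\}$. Further,
\[
\varepsilon_*=\frac{L}{\sqrt{Wn}},\qquad j_*=\tfrac13\log_2n,\qquad h_j=2^{-j},\qquad n_j=n\,2^{-\lfloor\min\{j,|j-j_*|\}/2\rfloor}.
\]
The final loop is a noisy three-point version of classical unimodal search \citep{kiefer}. Its sample sizes are chosen so that it does no harm when $\Pi$ is not unimodal.

\begin{algorithm}[ht]
\ForEach{of the $W$ dyadic blocks $B$ of length $1/W$, in parallel on the same bids}{
 $y_B\leftarrow a_B$ and $\theta_B\leftarrow0$\;
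 \For{$\varepsilon=2^s\varepsilon_*$, halving from $1/W$ down to $\varepsilon_*$}{
  \For{$24(s+1)$ rounds}{
   run a capped search of $B$ with leaf length $\varepsilon$ and $\theta_0=\theta_B+\varepsilon$\;
   \If{it returns a price $y$}{$y_B\leftarrow y$ and $\theta_B\leftarrow\theta_B+\varepsilon$\;}
  }
 }
}
$x_0\leftarrow$ the $y_B$ of highest empirical revenue on $n$ fresh bids\;
\For{$j=1$ \KwTo $3j_*$}{
 $x_j\leftarrow$ the point of $\{x_{j-1},x_{j-1}\pm h_j\}\cap[0,1]$ of highest empirical revenue on $n_j$ fresh bids\;
}
\Return $\hat r=\max\{0,x_{3j_*}-1/n\}$\;
\caption{One epoch of \Sweep}\label{alg:sweep}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $w\ge1$, \Sweep\ can be implemented with $\cO(w)$ words and $\cO(1)$ operations per bid in the worst case. For every distribution $F$ on $[0,1]$ and all $t\ge2$,
\[
\big(\EE\,\gap(r_t)^2\big)^{1/2}\le\frac{C}{\sqrt t}\Big(1+\frac{\log t}{\sqrt w}\Big).
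\]
If $F$ is MHR, then in addition
\[
\EE\,\gap(r_t)\le\frac{C}{\Pi^*}\,t^{-2/3},\qquad \EE|r_t-r^*|^2\le\frac{C}{(\Pi^*)^2}\,t^{-2/3}.
\]
\end{theorem}
\begin{proof}See App.~\ref{app:upper}.\end{proof}

For $w=1$, the second part improves the exponent of \citet[Cor.~1]{cac} from $1/2$ to $2/3$ under weaker assumptions. The first part also removes the regularity assumptions from their consistency result (Thm.~1 there).

\begin{corollary}
For every $F$, $\gap(r_t)\to0$ almost surely. If the monopoly price is unique, then $r_t\to r^*$ almost surely.
\end{corollary}
\begin{proof}
The second moments of the gaps of the epochs' outputs are summable, which gives the first claim. By upper semi-continuity, every limit point of $(r_t)$ then maximises $\Pi$.
\end{proof}

\section{Limits of Real-Time Learning}\label{sec:lower}

\begin{definition}
An \emph{$S$-bit learner} with horizon $n$ has states $M_0,\dots,M_n$ in a set of size at most $2^S$, with $M_t=\varphi_t(M_{t-1},b_t)$, and outputs $r_n=\psi(M_n)$. The state $M_0$ and the measurable maps $\varphi_t,\psi$ may depend arbitrarily on a random seed independent of the bids.
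\end{definition}

\begin{theorem}\label{thm:lower}
Let $n\ge C$ and $S\ge\log_2n$. For every $S$-bit learner with horizon $n$, there is a distribution with a smooth positive density on $[0,1]$ under which
\[
\EE\,\gap(r_n)\ge\frac{c}{\sqrt n}\Big(1+\sqrt{\frac{\log^3n}{S}}\Big).
\]
\end{theorem}
\begin{proof}[Proof sketch]
At a random place on a flat revenue curve, we stack $\Theta(\log n)$ bumps of height $\delta$ and dyadic widths. The spike has height of order $\delta\log n$, but the bumps occupy different frequencies, so the score has bounded variance in every direction. A stream of $n$ bids then leaves a divergence of only $\cO(n\delta^2S/\log n)$ in an $S$-bit state. The spike remains hidden for $\delta^2\approx\log n/(nS)$. See App.~\ref{app:lower}.
\end{proof}

Taking $w=\lfloor S/(C\log_2n)\rfloor$ in Thm.~\ref{thm:upper} gives the complete trade-off.

\begin{corollary}
For $n\ge C$ and $S\ge C\log_2n$,
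\[
\inf_{S\text{-bit learners}}\ \sup_F\ \EE\,\gap(r_n)=\Theta\bigg(\frac1{\sqrt n}+\sqrt{\frac{\log^3n}{Sn}}\bigg),
\]
and this rate is attained with $\cO(1)$ operations per bid.
\end{corollary}

\section{Discussion}

Monopoly prices can be learned in real time from any distribution of bounded bids. In the worst case this costs a factor $\log t$, which is due to memory alone and vanishes with $\log^2t$ words.

\paragraph{Towards practical constants.} Our constants are large, and we make no claim that \Sweep\ beats gradient ascent at a given horizon on well-behaved data. We have not optimised the dependence on $\Pi^*$ in the MHR case either.

\paragraph{Extension to non-stationary bidders.} We have only treated i.i.d.\ bids. The tour relies on two measurements of an edge having the same law, which a change of distribution would break. We leave open the optimal dynamic regret in constant memory for arbitrary distributions.

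\begin{thebibliography}{99}
\bibitem[Assadi and Wang(2020)]{aw} S.~Assadi and C.~Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In \emph{STOC}, 2020.
\bibitem[Barnes et~al.(2020)]{bho} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 21, 2020.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Braverman et~al.(2020)]{bgw} M.~Braverman, S.~Garg, and D.~P. Woodruff. The coin problem with applications to data streams. In \emph{FOCS}, 2020.
\bibitem[Croissant et~al.(2020)]{cac} L.~Croissant, M.~Abeille, and C.~Calauz\`enes. Real-time optimisation for online learning in auctions. In \emph{ICML}, 2020. arXiv:2010.10070.
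\bibitem[Dai et~al.(2026)]{dls} Y.~Dai, T.~Lin, and A.~Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
\bibitem[Huang et~al.(2015)]{hmr} Z.~Huang, Y.~Mansour, and T.~Roughgarden. Making the most of your samples. In \emph{EC}, 2015. arXiv:1407.2479.
\bibitem[Kiefer(1953)]{kiefer} J.~Kiefer. Sequential minimax search for a maximum. \emph{Proc.\ AMS}, 4, 1953.
\bibitem[Lebeda and T\v{e}tek(2024)]{lt} C.~J. Lebeda and J.~T\v{e}tek. Testing identity of distributions under Kolmogorov distance in polylogarithmic space. arXiv:2410.22123, 2024.
\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
\bibitem[Myerson(1981)]{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.
\bibitem[Paes~Leme et~al.(2016)]{paesleme} R.~Paes~Leme, M.~P\'al, and S.~Vassilvitskii. A field guide to personalized reserve prices. In \emph{WWW}, 2016.
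\bibitem[Wu et~al.(2026)]{wwd} Z.~Wu, Z.~Wang, and M.~Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
\bibitem[Wyner and Ziv(1976)]{wz} A.~Wyner and J.~Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans.\ Inf.\ Theory}, 22, 1976.
\bibitem[Zamir et~al.(2002)]{zse} R.~Zamir, S.~Shamai, and U.~Erez. Nested linear/lattice codes for structured multiterminal binning. \emph{IEEE Trans.\ Inf.\ Theory}, 48, 2002.
\bibitem[Zhu and Huang(2025)]{zh} X.~Zhu and Z.~Huang. Lipschitz bandits in optimal space. In \emph{ICLR}, 2025.
\end{thebibliography}

\appendix

\section{General Reminders on Concentration and Information}

We use Kolmogorov's maximal inequality, Pinsker's inequality and the following standard facts \citep{blm,massart}.
\begin{enumerate}
\item[(R1)] If $X$ is centred and $|\lambda X|\le1$, then $\EE e^{\lambda X}\le e^{\lambda^2\EE X^2}$, because $e^x\le1+x+x^2$ for $|x|\le1$.
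\item[(R2)] (Bernstein.) Let $\bar X$ be the mean of $N$ i.i.d.\ variables in $[-1,1]$ with second moment at most $V$. For each sign, $\PP(\pm(\bar X-\EE\bar X)\ge s)\le\exp(-Ns^2/(2V+2s))$.
\item[(R3)] (DKW.) The empirical version $\bar F_n$ of $\bar F$ on $n$ bids satisfies $\PP(\|\bar F_n-\bar F\|_\infty>s)\le2e^{-2ns^2}$.
\item[(R4)] (Donsker--Varadhan.) For bounded $g$, $\EE_Qg\le\KL(Q\|P)+\ln\EE_Pe^g$.
\end{enumerate}

\section{Proofs of Sec.~\ref{sec:tour}}

\subsection{Revenue increments}\label{app:incr}

\begin{proof}[Proof of Prop.~\ref{prop:incr}]
The variable $X=p(y,b)-p(x,b)=(y-x)\ind_{b\ge y}-x\ind_{x\le b<y}$ lies in $[-1,y-x]$ and has mean $\Delta(x,y)$. This gives the first bound, and
\[
\EE X^2\le\EE|X|=2\EE X^+-\EE X\le2(y-x)+|\Delta(x,y)|.
\]
Now let $\Delta=\Delta(a_P,y)$ and $N=2^{10}L|P|/\gamma^2$. If $\Delta\ge-4|P|$, the second moment is at most $6|P|$. By (R2), the average is within $\gamma/2$ of $\Delta$ except with probability $2\exp(-2^{10}L/52)\le2^{-10L}$.

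If $\Delta<-4|P|$, the second moment is at most $\frac32|\Delta|$. The average is then below $\Delta/2<-2|P|$ except with probability $\exp(-N|\Delta|/16)\le2^{-10L}$. In both cases rounding moves it by at most $\gamma/2$.
\end{proof}

\subsection{Accuracy of the tour}\label{app:tour}

We condition on the coarse measurements of the tour. They determine the visited nodes, and the fine measurements remain independent. All sums below range over visited nodes.

\begin{proof}[Proof of Prop.~\ref{prop:tour}(i) and (ii)]
Let $x$ be a best leaf of $I$, and let $J\ni x$ be a child of $P\subseteq I$. By Prop.~\ref{prop:incr}, $\Pi(a_J)\ge\Pi(x)-|J|\ge\Pi(a_P)-|P|/2$. Hence $d\ge-|P|/2-\gamma\ge-|P|$, and $J$ is visited if $P$ is. Conversely, if a child $J$ of $P$ is visited, correctness of $d$ forces $|d-\Delta(a_P,a_J)|\le\gamma$. Thus $\Delta(a_P,a_J)\ge-2|P|$.

If $J$ is entered from $u=u_P$, then $|u_J-u_P-d|\le3\gamma$, so
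\begin{equation}\label{eq:label}
|u_J-u_P-\Delta(a_P,a_J)|\le4\gamma.
\end{equation}
Therefore $u_J-\coarse(P,a_J)$ is within $5\gamma$ of $u_P$. Points with the stored residue are $11\gamma$ apart, so the nearest one is $u_P$. Induction along the tour gives (ii).
\end{proof}

For a visited child $J$ of $P$, let $\sigma\eta_J$ and $\sigma\eta'_J$ be the errors of the downward and upward fine measurements. They are i.i.d.\ and centred. By (i) and Prop.~\ref{prop:incr}, each of the $N=|P|/\sigma^2$ averaged terms has variance at most $3|P|$, and $N\sigma\ge16$. Applying (R1) conditionally to the rounding error, and then to these terms, gives
\begin{equation}\label{eq:eta}
\EE e^{\lambda\eta_J}\le e^{4\lambda^2}\qquad\text{for }|\lambda|\le1.
\end{equation}
The variables $\zeta_J=\eta_J-\eta'_J$ are independent, symmetric and integer-valued.

Let $\sigma D_P$ be the change in $v$ between entering and leaving $P$. Let $R_i$ round an integer to the nearest multiple of $q_i$. Since $q_i$ is odd, there are no ties, so $R_i$ is an odd map which commutes with translations by $q_i\ZZ$. We have $D_P=0$ at a leaf, and at height $k\ge1$,
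\begin{equation}\label{eq:D}
D_P=R_{\nu(k)}(U_P),\qquad U_P=\sum_{J\text{ child of }P}(\zeta_J+D_J).
\end{equation}

\begin{lemma}\label{lem:round}
Each $D_P$ is symmetric, and satisfies $\EE D_P^2\le C$ and $\EE\exp(D_P/(32L^2))\le e$.
\end{lemma}
\begin{proof}
\textbf{1) Decomposition.} Write $P[j]$ for the set of visited nodes $j$ levels below $P$, so that $|P[j]|\le2^j$. For $P$ of height $k\ge1$, define by induction on $k$
\[
Y^0_P=\sum_{J\in P[1]}\zeta_J,\qquad Y^{i+1}_P=Y^i_P+\sum_{K\in P[2^i]}T_K\quad(i<\nu(k)),\qquad T_P=R_{\nu(k)}\big(Y_P^{\nu(k)}\big).
\]
For $i<\nu(k)$ we have $k-2^i>0$ and $\nu(k-2^i)=i$, so $T_K=R_i(Y_K^i)$ in the middle sum. By induction, $Y^i_P$ is an odd function of the $\zeta_J$ with $J\in P[1]\cup\dots\cup P[2^i]$. The terms defining $Y^{i+1}_P$ are therefore independent and symmetric. We claim that
\begin{equation}\label{eq:dec}
D_P=T_P+\sum_{K\in P[2^{\nu(k)}]}D_K.
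\end{equation}
Assume this at smaller heights. The identity $U_P=Y_P^i+\sum_{K\in P[2^i]}D_K$ holds for $i=0$. If it holds for some $i<\nu(k)$, applying \eqref{eq:dec} to each $K$ gives it for $i+1$. So it holds for $i=\nu(k)$. For this $i$, the height $k-2^i$ is zero or has $\nu(k-2^i)>i$. In both cases each $D_K$ is a multiple of $q_i$, and \eqref{eq:D} gives \eqref{eq:dec}.

\textbf{2) Exponential moments.} Put $\lambda_i=4^{-i}/8$ and $\pi_i=4e^{-\lambda_iq_i/4}$. Since $\lambda_iq_i/4\ge22\cdot2^i$,
\begin{equation}\label{eq:pi}
2^{2^i}\pi_i\le\tfrac12\,32^{-i}.
\end{equation}
We show by induction on $i$ that $\EE e^{\lambda_iY^i_P}\le2$ wherever $Y^i_P$ is defined. For $i=0$, \eqref{eq:eta} gives the bound $e^{1/4}$. Assume the claim for $i$, and let $Y=Y^i_K$. By symmetry $\EE e^{\lambda_i|Y|}\le4$. As $|R_i(Y)|\le2|Y|\ind_{|Y|>q_i/2}$,
\begin{equation}\label{eq:T}
\EE e^{\lambda_{i+1}|R_i(Y)|}-1\le\EE\big[e^{\lambda_i|Y|/2}\ind_{|Y|>q_i/2}\big]\le\pi_i.
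\end{equation}
Independence, Jensen's inequality and \eqref{eq:pi} now give
\[
\EE e^{\lambda_{i+1}Y_P^{i+1}}\le2^{1/4}(1+\pi_i)^{2^{2^i}}\le2^{1/4}e^{1/2}<2.
\]

\textbf{3) Conclusion.} Iterating \eqref{eq:dec} writes $D_P$ as a sum of independent symmetric variables $T_K$. Their heights are obtained from $k$ by deleting its binary ones, starting with the lowest. Each value $i$ of $\nu$ thus occurs at no more than one of these heights. That height lies fewer than $2^i$ levels below $P$, so it contributes at most $2^{2^i}$ terms, and $2^i\le L$. By \eqref{eq:pi} and \eqref{eq:T},
\[
\EE D_P^2\le\sum_i2^{2^i}\,\frac{2\pi_i}{\lambda_{i+1}^2}\le C.
\]
Since $1/(32L^2)\le\lambda_{i+1}$ for these $i$, we also get $\EE\exp(D_P/(32L^2))\le\exp(\sum_i2^{2^i}\pi_i)\le e$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tour}(iii) and (iv)]
Let $v_J$ be the value of $v$ on entering $J$, and $Z_J=(v_J-\Phi(a_J))/\sigma$. Then $Z_I=0$. For a child $J$ of $P$, the increment $Z_J-Z_P$ equals $\eta_J$, plus $\zeta_{J'}+D_{J'}$ if $J$ has a visited left sibling $J'$. Along a path, these increments involve disjoint sets of measurements. They are independent and centred, with variance at most $C$. By Kolmogorov's inequality, except with probability $C_1L\sigma^2/\gamma^2$, every visited $J$ containing a given leaf has $|v_J-\Phi(a_J)|\le\gamma/2$.

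On this event, suppose that $|u_P-\Phi(a_P)|\le\gamma$ and let $J$ be the next node of the path. Then $u_P+d$ is within $2\gamma$ of $\Phi(a_J)$. Any point of $\gamma\ZZ$ nearest to $v_J$ is within $\gamma$ of $\Phi(a_J)$, hence within $3\gamma$ of $u_P+d$. So $u_J$ is such a point, and (iii) follows by induction.

On leaving $J$, we have $v-\Phi(a_J)=\sigma(Z_J+D_J)$. The sum $Z_J+D_J$ has at most $3L+1$ independent terms of type $\eta$, $\zeta$ or $D$. Each has exponential moment at most $e$ at $\pm1/(32L^2)$. Hence $|Z_J+D_J|\le CL^3$ except with probability $2^{-6L}$. Also $|u_J-\Phi(a_J)|\le4L\gamma$ by \eqref{eq:label}. A union bound over at most $2^{L+1}$ nodes gives (iv).
\end{proof}

\section{Proofs of Sec.~\ref{sec:conv}}

\subsection{The search}\label{app:search}

\begin{proof}[Proof of Prop.~\ref{prop:search}]
In steps 1 to 4 we study an idealised call $\Search_m(I)$ without caps, conditionally on the past at its start. We drop the index $m$ from $\gamma,\sigma,\rho,\theta$. Scores and sub-calls leave the registers and stacks of the tour unchanged, and use other bids. We may therefore regard the whole tour as drawn in advance, even if the call returns early, and Prop.~\ref{prop:tour} applies to it. A \emph{climb} is an execution of the while loop. It starts at $X$, and its \emph{top} is the final node $P$.

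\textbf{1) Returned prices.} Consider a score $s_K(y)$. Each edge from $K$ down to $y$ was traversed by this call or by a nested one. Summing Prop.~\ref{prop:tour}(i) over these edges gives $\Delta(a_K,y)\ge-4|K|$, so the measurement has error at most $\gamma$. Consequently
\[
|s_I(y)-\Phi(y)|\le\gamma,\qquad |s_K(y)-\Phi(y)|\le2\gamma\quad\text{if $K$ is good}.
\]
This has three consequences.
\begin{enumerate}
\item[(a)] A returned price has $\Phi(y)\ge\theta$.
\item[(b)] If a climb has a good top, then $\Phi(y)\ge\theta+2\gamma$, and the call returns if the coin shows heads. In particular, it returns whenever the top is $I$.
\item[(c)] If $X$ is good and its candidate has $\Phi(y)\ge\theta+6\gamma$, then $y$ climbs to $I$ and is returned.
\end{enumerate}
By (b), pending nodes are strictly smaller than $I$, so the recursion terminates.

\textbf{2) Success probability.} We show by induction on the height of $I$, for all tiers, that if a best leaf $x$ of $I$ has $\Phi(x)\ge\theta+16\gamma$, then the call returns none with probability at most $2\rho$.

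The tour visits $x$, and $x$ is good except with probability $\rho$. Suppose that $x$ is good and that the call has not returned before leaving it. If no node is pending at that time, (c) applies. Otherwise the pending node $X$ contains $x$ and is good, and $\Search_{m+1}(X)$ is called when $X$ is left. Its function $\Phi'=u_X+\Delta(a_X,\cdot)$ is within $\gamma$ of $\Phi$. Thus
\[
\Phi'(x)\ge\theta+15\gamma=\theta_{m+1}+16\gamma_{m+1}.
\]
By induction, the sub-call fails with conditional probability at most $2\rho_{m+1}=\rho$. If it returns $y$, then (a) gives $\Phi(y)\ge\theta_{m+1}-\gamma=\theta+6\gamma$, and (c) applies. This proves the claim. At tier $0$ we have $16\gamma_0=\varepsilon$ and $2\rho_0=1/2$.

\textbf{3) Length handed to the next tier.} A climb with top $P$ marks at most one node, which lies in $P$.

Consider a climb with a good top, and let $\tau$ be the probability of heads. By (b), the conditional expectation of the length it marks is at most $(1-\tau)|P|\le\rho|I|\tau$. The expected sum of $\tau$ over such climbs is the expected number of their heads, which is at most $1$. So they mark an expected length of at most $\rho|I|$.

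The right child of a marked node is still ahead of the tour when the mark is made, and no climb occurs until the tour has passed it. These right children are therefore disjoint. For a climb with a bad top, the right child lies in a bad node. By Prop.~\ref{prop:tour}(iii), the union of the bad nodes has expected length at most $\rho|I|$. So these climbs mark an expected length of at most $2\rho|I|$.

Let $\Lambda_m$ be the sum of $|I|$ over all calls of tier $m$. As $3\rho_m\le2^{-m}$, we obtain
\begin{equation}\label{eq:area}
\EE\Lambda_m\le|B|\,2^{-m(m-1)/2}.
\end{equation}

\textbf{4) Number of bids.} We count the bids of one call, without its sub-calls. The lengths of all the nodes in $I$ sum to at most $(L+1)|I|$. The tour and the initial scores $s_X(y)$ thus use $\cO(L|I|(\sigma^{-2}+L\gamma^{-2}))$ bids.

Lengths double along a climb, so a climb with top $P$ uses $\cO(L|P|/\gamma^2)$ bids, including label recovery and the failed score. Recovering $u_I$ and scoring at $I$ takes $\cO(L|I|/\gamma^2)$ bids. Averaged over the coin, this is $\cO(L|P|/(\rho\gamma^2))$.

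The starting nodes of successive climbs have strictly increasing right endpoints. After a climb with top $P$, the next starting node ends at or beyond the right endpoint of $P$. Each node is therefore the top of at most two climbs. In expectation the call uses
\[
\cO\Big(\frac{L^2|I|}{\rho_m^2\gamma_m^2}\Big)=\cO\Big(\frac{16^mL^2|I|}{\varepsilon^2}\Big)
\]
bids. By \eqref{eq:area}, the expected total over all tiers is $\cO(|B|L^2/\varepsilon^2)$.

\textbf{5) The caps.} By Markov's inequality, the cap on bids is reached with probability at most $1/8$ if $C_3$ is large. There are at most $\Lambda_m/\varepsilon\le2^L\Lambda_m$ calls of tier $m$. By \eqref{eq:area}, tier $4\sqrt L$ is reached with probability at most $2^{-5L}$, and the expected number of calls is at most $3\cdot2^L$. By Prop.~\ref{prop:tour}(iv), the cap on $|v-u|$ is reached with probability at most $3\cdot2^{-3L}$. These probabilities sum to less than $1/4$. With steps 1 and 2, this proves both claims about idealised runs.

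\textbf{6) Resources.} The active calls own disjoint parts of a single path, so they can share the stacks $\mathsf U$ and $\mathsf V$, which take $\cO(L)$ bits. Their parameters are functions of $m$ and $\theta_0$.

A suspended call has no pending node. Its position is the root of its sub-call, which hands back $u$. It therefore stores only the height of its own root and the integer $(v-u)/\sigma_m$. By the caps, this takes $\cO(m+\log L)$ bits, and the sum over $m\le4\sqrt L$ is $\cO(L)$. These records are packed in a third stack.

Everything else occupies a constant number of registers. The caps allow only $2^{\cO(L)}$ steps, so each register holds a dyadic number of $\cO(L)$ bits. Between two measurements the algorithm only moves along the current path and updates these registers and stacks, which takes $\cO(L)$ operations. None of this depends on the measurements being correct.
\end{proof}

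\subsection{Finite-time Convergence Speed}\label{app:upper}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Fix an epoch and put $\alpha=n^{-1/2}(1+\log n/\sqrt w)$. For $n_0$ large, $\varepsilon_*$ is a power of $2$ with $n^{-1/2}\le\varepsilon_*\le1/W$ and $\varepsilon_*\le C\alpha$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\textbf{1) Implementation.} The measurements in one block use at most
\[
\sum_{s\ge0}24(s+1)\frac{C_3L^2}{W4^s\varepsilon_*^2}=\cO(n)
\]
bids. Group the bids in batches of $W$. In $\cO(W)$ operations, sort a batch into the blocks and count the bids above each block. To a measurement of $\Delta(a_P,y)$ in $B$, a bid below $B$ contributes $0$ and a bid above $B$ contributes $y-a_P$. Each block either feeds the batch to its current measurement, or ignores it and performs one of the operations between measurements. A batch thus costs $\cO(W)$ operations in total, which we spread over the arrival of the next batch.

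Each sample size is a power of $2$, and is at least $L/\varepsilon\ge LW$. A measurement hence lasts a whole number of batches, at least $L$. By Prop.~\ref{prop:search}, the ignored batches only increase the duration by a constant factor.

To select $x_0$, each bid increments one of $2W+1$ counters, according to its block and its side of $y_B$, with one counter for $b=1$. The comparison is then made during $\cO(W)$ ignored bids. The final loop needs $\cO(1)$ registers and $\sum_jn_j=\cO(n)$ bids. So an epoch lasts between $n$ and $Cn$ bids, with $\cO(W)$ words of $\cO(L)$ bits and $\cO(1)$ operations per bid.

\textbf{2) The best block.} An epoch makes $\cO(Wn)$ measurements. It differs from the idealised run with probability $\cO(Wn2^{-10L})=\cO(n^{-8})$, which is negligible as $\gap\le1$. Consider the idealised run in a block $B$ whose closure contains $r^*$, and let $g=\Delta(a_B,r^*)-\theta_B$. Initially $g\le1/W$, and $g$ never increases. By Prop.~\ref{prop:search}, $\Delta(a_B,y_B)\ge\theta_B$ at all times, so $\gap(y_B)\le g$.

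By Prop.~\ref{prop:incr}, some leaf of $B$ has gap at most $\varepsilon$. While $g>3\varepsilon$, each round therefore reduces $g$ by $\varepsilon$ with conditional probability at least $1/4$. Say that stage $s$ \emph{fails} if it starts with $g\le6\varepsilon$ and ends with $g>3\varepsilon$. Three successes prevent this, so it has probability at most $3(3/4)^{8(s+1)}\le8^{-s}$.

If no stage fails, the final $g$ is at most $3\varepsilon_*$. If stage $s$ fails, it is at most $6\cdot2^s\varepsilon_*$. Hence
\[
\EE\,\gap(y_B)^2\le9\varepsilon_*^2+36\varepsilon_*^2\sum_{s\ge0}2^{-s}=81\varepsilon_*^2.
\]
Since $\gap(x_0)\le\gap(y_B)+2\|\bar F_n-\bar F\|_\infty$, (R3) gives $\|\gap(x_0)\|_2\le C\alpha$ for the real run.

\textbf{3) The final loop, for any $F$.} Condition on $x_{j-1}$, and take two points compared at step $j$ whose revenues differ by $\Delta>0$. By Prop.~\ref{prop:incr} and (R2), the worse one is selected with probability at most $\beta_j(\Delta)=\exp(-cn_j\Delta^2/(h_j+\Delta))$. Put $e_j=\sqrt{h_j/n_j}+1/n_j$. Separating the cases $\Delta\le h_j$ and $\Delta>h_j$ gives
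\begin{equation}\label{eq:beta}
\Delta^2\beta_j(\Delta)\le Ce_j^2,\qquad \Delta\beta_j(\Delta)\le C\min\Big\{e_j,\ \frac{h_j}{n_j\Delta}+\frac1{n_j}\Big\}.
\end{equation}
In particular $\|(\Pi(x_{j-1})-\Pi(x_j))^+\|_2\le Ce_j$.

We have $n_j\ge n2^{-j/2}$ and $n_j\ge n2^{-|j-j_*|/2}$, with $j\le3j_*$ and $2^{j_*}=n^{1/3}$. Summing geometric series,
\begin{equation}\label{eq:sums}
\sum_j e_j\le Cn^{-1/2},\qquad \sum_j\frac1{n_j}+\sum_{j\le j_*}\frac1{n_jh_j}+\sum_{j>j_*}e_j\le Cn^{-2/3}.
\end{equation}
Minkowski's inequality then yields
\begin{equation}\label{eq:max}
\big\|\max_j\gap(x_j)\big\|_2\le C\alpha.
\end{equation}
By Prop.~\ref{prop:incr}, $\gap(\hat r)\le\gap(x_{3j_*})+1/n$. Thus $\|\gap(\hat r)\|_2\le C\alpha$.

\textbf{4) The final loop, for MHR $F$.} Since $(\ln r)''\le-1$ on $(0,1]$, the function $\ln\Pi$ is $1$-strongly concave on the interval where $\Pi>0$. The windows $\cW_j=[x_j-h_j,x_j+h_j]\cap[0,1]$ are nested, with $\cW_0=[0,1]$. The output $\hat r$ is the left endpoint of the last one. With $\Pi_j=\max_{\cW_j}\Pi$, Prop.~\ref{prop:incr} gives
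\[
\gap(\hat r)\le\frac2n+\sum_j(\Pi_{j-1}-\Pi_j).
\]
Let $\mathcal A$ be the event that $\Pi(x_j)\ge\Pi^*/2$ for all $j$. By \eqref{eq:max} and $\gap\le\Pi^*$, its complement contributes at most $C\alpha^2/\Pi^*\le Cn^{-2/3}/\Pi^*$ to $\EE\,\gap(\hat r)$.

Suppose that $\mathcal A$ holds and that $\Pi_j<\Pi_{j-1}=\Pi(z)$ with $z\in\cW_{j-1}$. Then $h_j<|z-x_j|\le3h_j$. Let $y$ be the point at distance $h_j$ from $x_j$ towards $z$. It lies in $[0,1]$ and in $x_{j-1}+h_j\ZZ$, and $|y-x_{j-1}|<2h_j$. So $y$ was one of the compared points.

Put $\chi=\ln(\Pi(z)/\Pi(x_j))$. As $z$ maximises $\Pi$ between $x_j$ and $z$, strong concavity gives $\chi\ge h_j^2/2$. Concavity gives $\ln(\Pi(y)/\Pi(x_j))\ge\chi/3$. The deficit $\Delta=\Pi(y)-\Pi(x_j)$ therefore satisfies
\[
\Delta\ge\frac{\Pi^*\chi}6\ge\frac{\Pi^*h_j^2}{12},\qquad \Pi_{j-1}-\Pi_j\le\Pi(z)-\Pi(x_j)\le\Pi^*\chi\le6\Delta.
\]
Given $x_{j-1}$, there are at most four possible pairs $(x_j,y)$. By \eqref{eq:beta},
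\[
\EE\big[(\Pi_{j-1}-\Pi_j)\ind_{\mathcal A}\big]\le C\min\Big\{e_j,\ \frac1{\Pi^*n_jh_j}\Big\}.
\]
Using the second term for $j\le j_*$ and the first for $j>j_*$, \eqref{eq:sums} gives $\EE\,\gap(\hat r)\le Cn^{-2/3}/\Pi^*$. Strong concavity also gives, for all $r\in[0,1]$,
\[
\gap(r)\ge\Pi^*\big(1-e^{-(r-r^*)^2/2}\big)\ge\Pi^*(r-r^*)^2/4,
\]
which bounds $\EE|\hat r-r^*|^2$.

\textbf{5) All times.} Pad each epoch with ignored bids so that it lasts exactly $Cn$ bids. At time $t$ the last completed epoch is then deterministic, with $ct\le n\le t$, and the current epoch has $L=\cO(\log t)$. The bounded number of times before the first epoch ends is absorbed in the constants.
\end{proof}

\section{Proofs of Sec.~\ref{sec:lower}}\label{app:lower}

\subsection{What a small state retains}

Fix the seed of an $S$-bit learner, with $S\ge1$. Extend the stream with i.i.d.\ bids at times $t\le0$ and $t>n$, which leave the state unchanged, and let $\cF_s=\sigma(b_i:i\le s)$. Let $\xi$ map bids to a separable Hilbert space, with
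\[
\EE\,\xi(b)=0,\qquad\|\xi(b)\|\le A,\qquad\EE\langle u,\xi(b)\rangle^2\le\kappa\|u\|^2\quad\text{for all }u,
\]
where $\kappa\ge1$. Set $\Sigma_{s,t}=\sum_{s<i\le t}\xi(b_i)$ and $G(s,t)=\EE\|\EE[\Sigma_{s,t}\mid\cF_s,M_t]\|^2$. The next lemma shows that all time scales share one budget of $S$ bits, following the idea of \citet{bgw}.

\begin{lemma}\label{lem:memory}
If $2^{k_0}\ge A^2S$, then for all $t$ and all integers $k_1\ge k_0\ge0$,
\[
\sum_{k=k_0}^{k_1}2^{-k}G(t-2^k,t)\le C\kappa S.
\]
\end{lemma}
\begin{proof}
Let $s<s'\le t$ and $N=s'-s$. Let $Q$ be a law for the bids in $(s,s']$, with divergence $D$ from their product law. For a unit vector $u$ and $0<\lambda\le1/A$, (R1) and (R4) give $\lambda\EE_Q\langle u,\Sigma_{s,s'}\rangle\le D+\kappa N\lambda^2$. Optimising over $\lambda$ and $u$,
\[
\|\EE_Q\Sigma_{s,s'}\|\le2\sqrt{\kappa ND}+2AD.
\]
Take for $Q$ the conditional law given $\cF_s$ and $M_t=\mu$. Its density is $\PP(M_t=\mu\mid\cF_{s'})/\PP(M_t=\mu\mid\cF_s)$. Hence $\EE D=H(M_t\mid\cF_s)-H(M_t\mid\cF_{s'})$, where $H$ is the entropy in nats. Moreover $D\le-\ln\PP(M_t=\mu\mid\cF_s)$. As there are at most $2^S$ states, $\PP(D>S+x)\le e^{-x}$, and so $\EE D^2\le CS^2$. Therefore
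\begin{equation}\label{eq:transport}
\EE\|\EE[\Sigma_{s,s'}\mid\cF_s,M_t]\|^2\le C\kappa N\big(H(M_t\mid\cF_s)-H(M_t\mid\cF_{s'})\big)+CA^2S^2.
\end{equation}

Let $s_k=t-2^k$ for $k\ge k_0$, and $s_{k_0-1}=t$. Define
\[
g_k=\big(2^{-k}G(s_k,t)\big)^{1/2},\qquad \iota_k=H(M_t\mid\cF_{s_k})-H(M_t\mid\cF_{s_{k-1}}),
\]
so that $g_{k_0-1}=0$. Split $\Sigma_{s_k,t}=\Sigma_{s_k,s_{k-1}}+\Sigma_{s_{k-1},t}$. We bound the first part by \eqref{eq:transport}. We bound the second by Jensen's inequality, since $\cF_{s_k}\subseteq\cF_{s_{k-1}}$. This gives
\[
g_k\le2^{-1/2}g_{k-1}+C\big(\kappa\iota_k+2^{-k}A^2S^2\big)^{1/2}.
\]
Take $\ell^2$ norms over $k_0\le k\le k_1$ and move the first term to the left. The $\iota_k$ telescope to at most $S$, and $\sum_{k\ge k_0}2^{-k}A^2S^2\le2S$. Hence $\sum_kg_k^2\le C\kappa S$.
\end{proof}

\subsection{A hidden logarithmic spike}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
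\textbf{1) A flat revenue curve.} Let $\chi$ be a smooth function which vanishes outside $[7/16,7/8]$ and equals $1$ on $[1/2,3/4]$. We take $0\le\chi'\le32$ on $[7/16,1/2]$ and $\chi'\le0$ on $[3/4,7/8]$. Set
\[
\bar F_0(r)=(1-\chi(r))(1-r)+\frac{\chi(r)}{4r},\qquad f_0(r)=-\bar F_0'(r)=1-\chi(r)+\frac{\chi(r)}{4r^2}-\chi'(r)\frac{(2r-1)^2}{4r}.
\]
Then $f_0$ is a smooth density on $[0,1]$, with $f_0\ge1/4$. Its revenue is at most $1/4$, with equality on $[1/2,3/4]$.

Let $\phi:\mathbb R\to[0,1]$ be smooth and zero outside $(-1/16,1/16)$, with $\phi(0)=1$. For an integer $\ell\ge1$ and $z\in\mathcal Z=[9/16,11/16]$, define
\[
g(x)=\sum_{j=0}^{\ell-1}\phi(2^jx),\qquad\bar F_z=\bar F_0+\delta g(\cdot-z),\qquad\xi_z(b)=-\frac{g'(b-z)}{f_0(b)}.
\]
We have $|\xi_z|\le A:=C2^\ell$ and $\EE_0\xi_z=0$, where $\EE_0$ refers to $F_0$. If $\delta A\le1/4$, then $F_z$ has the smooth positive density $f_0(1+\delta\xi_z)$. Its optimal revenue is at least $1/4+\delta\ell/2$.

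\textbf{2) Large memory.} Take $\ell=1$, $\delta=c/\sqrt n$ and $z\in\{9/16,11/16\}$. The two bumps are disjoint, so every price has gap at least $\delta/2$ under one of the two distributions. The divergence between the two laws of the $n$ bids is at most $Cn\delta^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Every learner thus has expected gap at least $\delta/8$ under one of them. This proves the theorem for $S>\log_2^3n$.

From now on $\log_2n\le S\le\log_2^3n$. We take $z$ uniform on $\mathcal Z$, and
\[
\ell=\lfloor(\log_2n)/20\rfloor,\qquad\delta^2=\frac{c_2\ell}{nS}\le\frac1n,
\]
for a small constant $c_2$. This prior does not depend on the seed, so we may fix the seed.

\textbf{3) The score has bounded covariance.} View $\xi(b)=(z\mapsto\xi_z(b))$ as an element of $L^2(\mathcal Z)$ with the uniform probability measure. Then $\|\xi(b)\|\le A$. Since $\phi'$ is smooth, compactly supported and has integral zero, its Fourier transform satisfies $|\widehat{\phi'}(\omega)|\le C\min\{|\omega|,1/|\omega|\}$. The usual Littlewood--Paley estimate follows:
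\[
|\widehat{g'}(\omega)|=\Big|\sum_{j<\ell}\widehat{\phi'}(2^{-j}\omega)\Big|\le C,
\]
uniformly in $\omega$ and $\ell$. Extending $u\in L^2(\mathcal Z)$ by zero, Plancherel's identity gives
\[
\EE_0\langle u,\xi(b)\rangle^2=64\int_0^1\frac{(g'\star u)(b)^2}{f_0(b)}\,\mathrm db\le C\|u\|^2.
\]

\textbf{4) Choice of a time scale.} For large $n$ we have $2^{3\ell}\ge A^2S$. Apply Lem.~\ref{lem:memory} under $F_0$ with $k_0=3\ell$ and $k_1=4\ell$, and sum over $1\le t\le2n$. Some $N=2^k\le2^{4\ell}$ then satisfies $N^{-1}\sum_{t=1}^{2n}G(t-N,t)\le CnS/\ell$. Hence some residue class $\mathcal T\subseteq\{1,\dots,2n\}$ modulo $N$ has
\begin{equation}\label{eq:class}
\sum_{t\in\mathcal T}G(t-N,t)\le\frac{CnS}{\ell}.
\end{equation}
The periods $(t-N,t]$, for $t\in\mathcal T$, are consecutive and cover $\{1,\dots,n\}$. There are at most $3n/N$ of them.

\textbf{5) Divergence of the states.} The states at the ends of these periods form a Markov chain with a fixed initial state. The ratio of its transition probabilities under $F_z$ and $F_0$ is
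\[
\Gamma_{t,z}=\EE_0\Big[\prod_{t-N<i\le t}\big(1+\delta\xi_z(b_i)\big)\,\Big|\,M_{t-N},M_t\Big].
\]
For large $n$, $N\delta A\le Cn^{-1/4}\le1/4$. The product is then at least $1/2$, and differs from $1+\delta\sum_i\xi_z(b_i)$ by at most $(N\delta A)^2$. We have $\EE_0\Gamma_{t,z}=1$, and $-\ln x\le1-x+(x-1)^2$ for $x\ge1/2$. Averaging over $z$ and using Jensen's inequality,
\[
\EE_{z\sim\mathcal Z}\,\EE_0[-\ln\Gamma_{t,z}]\le\EE_{z\sim\mathcal Z}\,\EE_0(\Gamma_{t,z}-1)^2\le2\delta^2G(t-N,t)+2(N\delta A)^4.
\]
Let $P_0$ and $P_z$ be the laws of $M_n$ under $F_0$ and $F_z$. The chain rule, data processing and \eqref{eq:class} give
\[
\EE_{z\sim\mathcal Z}\,\KL(P_0\|P_z)\le\frac{C\delta^2nS}{\ell}+6nN^3\delta^4A^4\le Cc_2+\frac{C2^{16\ell}}n\le\frac18,
\]
for small $c_2$ and large $n$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_0$ and $P_z$ is at most $1/4$ on average over $z$.

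\textbf{6) Conclusion.} Under $P_0$ the output is independent of $z$, so $|r_n-z|\le2^{-\ell/4}$ with probability at most $16\cdot2^{-\ell/4}\le1/4$. When the bids come from $F_z$, this event therefore has probability at most $1/2$ on average over $z$.

Outside this event, at most $\ell/4$ of the bumps are non-zero at $r_n$. The revenue of $r_n$ is then at most $1/4+\delta\ell/4$, and its gap is at least $\delta\ell/4$. Averaging over the seed, some $z$ satisfies
\[
\EE\,\gap(r_n)\ge\frac{\delta\ell}8\ge c\sqrt{\frac{\log^3n}{nS}}.
\]
As $S\le\log_2^3n$, this implies the stated bound.
\end{proof}

\end{document}
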